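# A phase transition in the cost of an unknown demimetric constant for deterministic fixed point methods in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an $\eta$-demimetric mapping on an infinite-dimensional real Hilbert space, put $\ell=2/(1-\eta)$, and suppose that $S$ has a fixed point within distance $\rho\varepsilon/\ell$ of the starting point. If $\eta$ is known, the best deterministic method spends $\lfloor\rho^2\rfloor$ evaluations in the worst case before it reaches a residual below $\varepsilon$. We ask how many more are needed when only $1\le\ell\le\Lambda$ is known. For large $\rho$ and $16\le\Lambda\le\exp(\exp\rho^{2/3})$, we determine this excess up to absolute constant factors. It has order $\ln\rho+\ln\Lambda/\ln\ln\Lambda$ when $\ln\Lambda\le\rho\ln\rho$, and order $\rho\sqrt{\ln(2+\ln\Lambda/(\rho\ln\rho))}$ beyond that threshold. Without a bound on $\ell$, no deterministic method has an excess polylogarithmic in $\rho\ell$. Our algorithm for the first regime converges strongly. For fixed-point closed $S$, it also finds a common solution with a Lipschitz pseudomonotone variational inequality, provided one exists.

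**Mathematics Subject Classification (2010):** 47H09, 47J25, 65Y20.

**Keywords:** Demimetric mapping, fixed point, variational inequality, shrinking projection, strong convergence, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space. The Fixed Point Problem (FPP) for $S:H\to H$ asks for an element of $Fix(S)=\{x:Sx=x\}$. The mapping $S$ is $\eta$-demimetric [16], where $\eta<1$, if $Fix(S)\ne\emptyset$ and

$$\ell\,\langle x-Sx,\,x-x^*\rangle\ge\|x-Sx\|^2\quad\forall\,x\in H,\ x^*\in Fix(S),\qquad \ell:=\frac{2}{1-\eta}.\tag{1.1}$$

Since (1.1) persists when $\eta$ increases, we take $\eta\ge-1$, that is, $\ell\ge1$. Given a nonempty closed convex set $K$ and $F:H\to H$, the Variational Inequality Problem (VIP) asks for $x^*\in K$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in K$. Its solution set is written $VIP(K,F)$.

Oyewole, Mebawondu and Mewomo [13] studied the problem of finding a point of

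$$\Gamma=VIP(K,F)\cap Fix(S).\tag{1.2}$$

Their method computes an inertial subgradient extragradient point $z_k$ and then, with a contraction $f$, sets

$$x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_k\big((1-\eta_k)z_k+\eta_kSz_k\big).$$

An adaptive step size removes the need to know the Lipschitz constant of $F$. The relaxation $\eta_k$ does not adapt. The analysis needs $(1-\eta_k)I+\eta_kS$ to be quasi-nonexpansive, which (1.1) guarantees only for $\eta_k\le1-\eta$. In [13, Example 5.1], for instance, $1-\eta=0.8$ and the chosen value is $\eta_k=0.8-\alpha_k$. Unlike a Lipschitz inequality, (1.1) contains the unknown point $x^*$ and cannot be tested directly. This leads to our question: *how many evaluations of $S$ does ignorance of $\eta$ cost?*

Fix $x_0\in H$ and $\varepsilon>0$. Let $\mathcal D(\rho,\ell)$ be the class of mappings that satisfy (1.1) and have a fixed point $x^*$ with $\ell\|x_0-x^*\|\le\rho\varepsilon$. A deterministic method evaluates $S$ at points chosen from the values already seen. Its *cost* is the number of evaluations preceding the first one with $\|x-Sx\|<\varepsilon$. For infinite-dimensional $H$, let $N(\rho,\Lambda)$ be the least worst-case cost over $\bigcup_{1\le\ell\le\Lambda}\mathcal D(\rho,\ell)$. By scaling, it does not depend on $x_0$ or $\varepsilon$.

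When $\ell$ is known, one may use the Mann iteration [8, 11]

$$x_{k+1}=x_k-\ell^{-1}(x_k-Sx_k).$$

It satisfies $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\ell^{-2}\|x_k-Sx_k\|^2$, so its cost is at most $\lfloor\rho^2\rfloor$. This is optimal (Example 5.2). The quantity of interest is therefore the *excess* $N(\rho,\Lambda)-\rho^2$.

Several methods adapt to an unknown constant. Malitsky [10] treats locally Lipschitz demicontractive mappings. Diakonikolas [6] treats the smaller class of cocoercive operators, at the price of a constant factor and an additive logarithm. The work closest to ours is that of Kwon [9], whose AdaGrad iterations adapt to the constant in (1.1), with a weaker dependence on $\|x_0-x^*\|$ unless that distance can be estimated. In convex minimization, Carmon and Hinder [4, 5] study a multiplicative price for an unknown distance, using bisection for upper bounds and noisy binary search for a stochastic lower bound. A guarantee that loses a constant factor bounds the excess only by a multiple of $\rho^2$. We know of no published result that determines its order.

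Our contributions are as follows.

(i) For large $\rho$ and $16\le\Lambda\le\exp(\exp\rho^{2/3})$ we prove, with absolute implied constants,

$$N(\rho,\Lambda)-\rho^2\asymp\begin{cases}\ln\rho+\dfrac{\ln\Lambda}{\ln\ln\Lambda},&\ln\Lambda\le\rho\ln\rho,\\[3mm] \rho\sqrt{\ln\Big(2+\dfrac{\ln\Lambda}{\rho\ln\rho}\Big)},&\ln\Lambda\ge\rho\ln\rho.\end{cases}\tag{1.3}$$

Thus the excess grows almost linearly in $\ln\Lambda$ until it reaches order $\rho$, and much more slowly afterwards.

(ii) The upper bounds require no continuity of $S$. The lower bounds hold even for Lipschitz mappings with $I-S$ demiclosed at zero.

(iii) Without a bound on $\ell$, no deterministic method has cost at most $\rho^2$ plus a polylogarithm of $\rho\ell$.

(iv) The algorithm for the first regime does not use $\rho$ and converges strongly. It solves (1.2) when $\Gamma\neq\emptyset$, $\ell\le\Lambda$, $S$ is fixed-point closed, and $F$ is Lipschitz and pseudomonotone.

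Our algorithms average shrinking projections [2, 17] over all candidate values of $\ell$. The averaging follows Vovk's aggregation of experts under square loss [18], with polynomial weights as in [1]. The lower bounds use resisting oracles [12]. They reduce the problem to a search with one-sided lies, of the kind studied by Rivest et al. [14] and by Helmbold, Littlestone and Long [7].

Section 2 collects the estimates we need. Section 3 contains the algorithms and the upper bounds, and Section 4 applies them to (1.2). Section 5 constructs the worst-case examples and completes the proof of (1.3). Section 6 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant whose value may change. The operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The mapping $S$ is *fixed-point closed* [2] if $x_k\to x$ and $x_k-Sx_k\to0$ imply $Sx=x$. This holds if $S$ is continuous or if $I-S$ is demiclosed at zero.

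**Lemma 2.1.** [3]. *For a nonempty closed convex set $Q$, we have $z=P_Qx$ if and only if $z\in Q$ and $\langle x-z,y-z\rangle\le0$ for all $y\in Q$. In particular, if $q^*$ has least norm in a convex set, then $\|q\|^2\ge\|q^*\|^2+\|q-q^*\|^2$ for every $q$ in that set.*

Fix $\Lambda\ge16$ and an integer $p\ge10$. Let $\nu$ be the measure $ds/s$ on $[1,2\Lambda]$, whose total mass is $J=\ln(2\Lambda)$. Call $u:[1,2\Lambda]\to(0,\infty]$ *admissible* if it is convex, lower semicontinuous, and finite on a nondegenerate interval. For such $u$, put

$$a=\min u,\qquad V(t)=\nu\{u\le t\},\qquad \Phi=\Phi(u)=\int u^{-p}d\nu,\qquad Z=\int u^{-p-1}d\nu,$$

$$d\pi=Z^{-1}u^{-p-1}d\nu,\qquad b=\int u\,d\pi=\Phi/Z.$$

Integrals are taken over $\{u<\infty\}$. We also use the notation $\Phi(u)$ for positive measurable $u$.

**Lemma 2.2.** *Let $u$ be admissible, $t\ge a$ and $\theta\in[0,1]$. Then:*

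(a) $V(a+\theta(t-a))\ge\theta(1-e^{-V(t)})$;

(b) $3pt\,a^pZ\ge1-e^{-V(t)}$;

(c) $b^p\Phi\le J$;

(d) *if $a\ge2$ and some $A>0$ satisfies $\Phi\le JA^{-p}$ and $J\le A^2$, then $b\le100a^{5/4}$.*

*Proof.* (a) Write $\{u\le t\}=[s',s'']$ and shrink this interval by the factor $\theta$ towards a minimizer. On the resulting subinterval, $u\le a+\theta(t-a)$. Its $\nu$-measure is at least $\theta(s''-s')/s''=\theta(1-e^{-V(t)})$.

(b) Apply (a) with $\theta=a/(pt)$, and use $Z\ge(a+a/p)^{-p-1}V(a+a/p)$ together with $(1+1/p)^{p+1}\le3$.

(c) Hölder's inequality gives $\Phi^{p+1}\le Z^pJ$.

(d) We have $V(t)\le\min\{J,t^p\Phi\}\le J(t/A)^2\le t^2$. Since $V\le(1+V)(1-e^{-V})$, part (b) gives $V(t)\le6pt^3a^pZ$. With $T=a^{5/4}$,

$$\Phi\le TZ+\int_T^\infty pt^{-p-1}V(t)\,dt\le TZ\big(1+9p\,a^{(10-p)/4}\big)\le91\,TZ.\qquad\square$$

**Lemma 2.3.** *Let $u\ge8p$, $\delta\in[0,1]$ and $\zeta\in\mathbb R$ be numbers. Put*

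$$D=(\delta+\zeta)_+^2-\delta^2,\qquad E=\frac{uD}{u+pD}.$$

*Then $u^{-p}-(u+D)^{-p}\ge pu^{-p-1}E$. Moreover:*

(a) $E\ge-2$;

(b) $E\ge2\delta\zeta$ *if* $\zeta\le u/(4p)$;

(c) $E\ge u/(p+1)$ *if* $\zeta\ge\sqrt u$.

*Proof.* The first claim follows from $(1+D/u)^p\ge1+pD/u>0$. As $E$ increases with $D$, (a) follows from $D\ge-1$ and (c) from $D\ge u$. For $-\delta\le\zeta\le u/(4p)$,

$$(u+pD)(E-2\delta\zeta)=\zeta^2\big(u-2p\delta(2\delta+\zeta)\big)\ge0.$$

For $\zeta\le-\delta$, the value of $E$ is constant. This proves (b). $\square$

When $u$ is admissible with $a\ge8p$ and $\zeta$ is a function of $s$, integration gives

$$\int E\,d\pi\ge0\quad\Longrightarrow\quad\Phi(u+D)\le\Phi(u).\tag{2.1}$$

## 3. Main result

At each point $x_k$, our algorithms receive a vector $g_k$. For the FPP, $g_k=x_k-Sx_k$.

**Assumption 3.1.** *There are $x^*\in H$ and numbers $\ell,\rho$ such that:*

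(C1) $\Lambda\ge16$ *and* $1\le\ell\le\Lambda$;

(C2) $\ell\langle g_k,x_k-x^*\rangle\ge\|g_k\|^2$ *for every* $k$;

(C3) $\ell\|x_0-x^*\|\le\rho\varepsilon$.

Below, $h$ is a sufficiently large absolute constant.

**Algorithm 3.2.** *Averaged shrinking projections*

**Initialization:** *Given $x_0,\varepsilon,\Lambda$, set $p=10$, $A=hJ/\ln J$ and $\tau_0=-A$.*

**Iterative steps:** *For $k\ge0$, proceed as follows.*

Step 1: *For $s\in[1,2\Lambda]$, let*

$$C_k(s)=\{x:\ s\langle g_i,x_i-x\rangle\ge\|g_i\|^2\ \ \forall\,i<k\},\qquad v_k(s)=P_{C_k(s)}x_0,$$

$$\psi_k(s)=s^2\|v_k(s)-x_0\|^2/\varepsilon^2,\qquad u_k=\psi_k-\tau_k,$$

*with $\psi_k(s)=\infty$ if $C_k(s)=\emptyset$.*

Step 2: *Put*

$$x_k=\frac{\int v_k(s)\,u_k(s)^{-p-1}\,ds}{\int u_k(s)^{-p-1}\,ds}.\tag{3.1}$$

Step 3: *Obtain $g_k$, put $\delta_k=\min\{1,\|g_k\|/\varepsilon\}$, and set*

$$\tau_{k+1}=\min\{\tau_k+\delta_k^2,\ \min\psi_{k+1}-2h\}.$$

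For $k=0$, formula (3.1) returns $x_0$. The idea is that $\tau_k$ is a lower bound for $\psi_k(\ell)\le\rho^2$, and that it rises by one at almost every step with $\|g_k\|\ge\varepsilon$.

Put $q_k(s)=s(v_k(s)-x_0)/\varepsilon$ and $m_k=\min\psi_k$. Also put

$$\zeta_k(s)=\frac{s\langle g_k,v_k(s)-x_k\rangle}{\varepsilon\|g_k\|},$$

with $\zeta_k=0$ if $g_k=0$. The next lemma holds however the points $x_i$ are chosen.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $\tau_k<m_k$. Then:*

(a) *$u_k$ is admissible, $m_k\le\rho^2$, and $V(a+1)\ge1/(8\rho^2+2)$ for $u=u_k$;*

(b) *$\|q_j(s)-q_k(s)\|^2\le\psi_j(s)-\psi_k(s)$ whenever $j\ge k$ and $\psi_j(s)<\infty$;*

(c) *$\psi_{k+1}\ge\psi_k+(\delta_k+\zeta_k)_+^2$;*

(d) *$\zeta_k$ is the sum of an affine function of $s$ and a measurable function $X$ with $|X|\le\sqrt{u_k}$.*

*Proof.* The set

$$Q_k=\{(q,s)\in H\times[1,2\Lambda]:\ s\langle g_i,x_i-x_0\rangle-\varepsilon\langle g_i,q\rangle\ge\|g_i\|^2\ \ \forall\,i<k\}$$

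is closed and convex, and $q_k(s)$ has least norm in its section at $s$. Hence $\psi_k=\|q_k\|^2$ is convex. Its sublevel sets are compact, being projections of weakly compact sets. The inequality

$$\|q_k(s)-q_k(t)\|^2\le2\psi_k(s)+2\psi_k(t)-4\psi_k\big(\tfrac{s+t}2\big)$$

shows that $q_k$ is continuous in the interior of its domain.

For $s\ge\ell$ we have $x^*\in C_k(s)$, so $\psi_k(s)\le(s\rho/\ell)^2$. Thus $m_k\le\rho^2$, and $u_k\le a+4\rho^2$ on $[\ell,2\ell]$. Lemma 2.2(a), with $t=a+4\rho^2+1$ and $\theta=1/(4\rho^2+1)$, completes (a).

The sections of $Q_k$ decrease with $k$, so Lemma 2.1 gives (b). If $g_k=0$, then (c) and (d) follow at once. Otherwise let $e=g_k/\|g_k\|$. The new constraint gives $s\langle e,x_k-v_{k+1}(s)\rangle\ge\varepsilon\delta_k$, that is,

$$\langle e,q_k(s)-q_{k+1}(s)\rangle\ge\delta_k+\zeta_k(s).$$

Together with (b), this proves (c).

Finally, let $s_k$ minimize $\psi_k$ and put $X(s)=\langle e,q_k(s)-q_k(s_k)\rangle$. Then $\zeta_k-X$ is affine. Lemma 2.1, applied to the projection of $Q_k$ onto $H$, gives $X^2\le\psi_k-m_k\le u_k$. $\square$

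Formula (3.1) is chosen so that $\int\zeta_k\,d\pi=0$. The following lemma is the central step. It shows that the potential $\Phi$ can then increase only in one special situation.

**Lemma 3.4.** *There is an absolute constant $h_0$ with the following property. Let $u$ be admissible, with*

$$a\ge\max\{h_0,p^{100}\},\qquad\Phi\le JA^{-p},\qquad J\le A^2.$$

*Let $\zeta$ be an affine function plus a measurable $X$ with $|X|\le\sqrt u$, and let $\int\zeta\,d\pi=0$. Let $\delta\in[0,1]$ and $D=(\delta+\zeta)_+^2-\delta^2$. If $\Phi(u+D)>\Phi(u)$, then:*

(a) $\ln a\le200p\,b^{p-1}\Phi$;

(b) *$u+(\delta+\zeta)_+^2\ge t$ everywhere, for each $t\in[a^{-1/20}b,\,b]$ with $200p\,t^{p-1}\Phi<\ln a$.*

*Proof.* Let $W=\{\zeta\ge\sqrt u\}$. By (2.1), $\int E\,d\pi<0$. Lemma 2.3 therefore yields a point $s_0$ with $\zeta(s_0)>u(s_0)/(4p)$, and also

$$\int_Wu\,d\pi\le2(p+1).\tag{3.2}$$

Let $\bar s=\int s\,d\pi$, and let $c$ be the slope of the affine part of $\zeta$. Since $\zeta$ has mean zero,

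$$|\zeta(s)-c(s-\bar s)|=\Big|X(s)-\int X\,d\pi\Big|\le\sqrt{u(s)}+\sqrt b.\tag{3.3}$$

By Lemma 2.2(d), $\sqrt b\le10a^{5/8}$. For large $h_0$, the right side of (3.3) is thus at most $u(s)/(8p)$. Hence $c(s_0-\bar s)\ge u(s_0)/(8p)$, and $c\ne0$.

*The measure $\pi$ is concentrated near $\bar s$.* Put $Y(s)=(\operatorname{sgn}(c)(s-\bar s))_+$. Jensen's inequality gives $u(\bar s)\le b$. Let $\hat s$ be the right endpoint of $\{u\le2b\}$ if $c>0$ and the left endpoint if $c<0$. Put $w=|\hat s-\bar s|$.

If $u(s)<\infty$ and $\theta=\min\{1,b/u(s)\}$, convexity gives $u(\bar s+\theta(s-\bar s))\le2b$. Therefore $\theta Y(s)\le w$, and so

$$Y\le wu/a.\tag{3.4}$$

At $s_0$ this implies $|c|w\ge a/(8p)$. Outside $W$, (3.3) gives $|c|Y\le2\sqrt u+\sqrt b$. Using (3.2) and (3.4) on $W$, we obtain

$$\frac12\int|s-\bar s|\,d\pi=\int Y\,d\pi\le\frac{2(p+1)w}a+\frac{24pw\sqrt b}a\le Cpw\,a^{-3/8}.$$

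Put $r=C_1pw\,a^{-3/8}$ with a large absolute constant $C_1$. Then $|c|r\ge4\sqrt b$, and Markov's inequality gives $\pi\{|s-\bar s|\le r\}\ge1/2$. By (3.3),

$$u(s)\le2b\ \text{ and }\ Y(s)\ge r\quad\Longrightarrow\quad\zeta(s)\ge\sqrt{2b}\ \text{ and }\ s\in W.\tag{3.5}$$

*The level set extends far to the right of $\bar s$.* Let $\omega=\max\{\bar s,\hat s\}$. Then $w\le\omega$ and $1-e^{-V(2b)}\ge w/\omega$. Lemma 2.2(b), with $t=2b$, gives

$$\frac{d\pi}{d\nu}\le\frac{a^{-p-1}}Z\le\frac{6pb\,\omega}{aw}\le\frac{600p\,a^{1/4}\omega}w.$$

If $\bar s\ge2r$, then $\nu\{|s-\bar s|\le r\}\le4r/\bar s$. As this set has $\pi$-measure at least $1/2$, we get $\bar s\le Cp^2a^{-1/8}\omega$. The same bound is immediate if $\bar s<2r$. Since $p\le a^{1/100}$, a large $h_0$ ensures that

$$\bar s+r\le\sigma:=a^{-1/10}\omega.$$

In particular $\omega=\hat s>\bar s$ and $c>0$. Thus the conclusion of (3.5) holds for every $s\ge\sigma$ with $u(s)\le2b$.

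*Conclusion.* Let $t\in[a^{-1/20}b,b]$, and suppose that $u(s_1)\le t$ for some $s_1\le\sigma$. Since $u(\omega)\le2b$, convexity gives

$$u(s)\le t+2bs/\omega\le t(1+1/p)\le2b\qquad\text{for }\ \sigma\le s\le\frac{\omega t}{2pb}.$$

This interval lies in $W$, and its $\nu$-measure is at least $\ln(a^{1/25}/2)\ge(\ln a)/30$. By (3.2),

$$2(p+1)\ge\frac b\Phi\int_Wu^{-p}d\nu\ge\frac b\Phi\cdot\frac{\ln a}{90\,t^p},\qquad\text{so}\qquad\ln a\le200p\,t^{p-1}\Phi.$$

The choice $t=b$, $s_1=\bar s$ proves (a). Under the hypothesis of (b), no such $s_1$ exists, so $u(s)>t$ for $s\le\sigma$. For $s\ge\sigma$, either $u(s)>2b$ or $\zeta(s)\ge\sqrt{2b}$. This proves (b). $\square$

**Theorem 3.5.** *Under Assumption 3.1, the sequence $\{x_k\}$ of Algorithm 3.2 converges strongly, and*

$$\sum_{k=0}^\infty\min\Big\{1,\frac{\|g_k\|^2}{\varepsilon^2}\Big\}\le\rho^2+C\Big(\ln(2+\rho)+\frac{\ln\Lambda}{\ln\ln\Lambda}\Big).\tag{3.6}$$

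*Proof.* We have $A\ge\max\{2h,\sqrt J\}$. By construction, $\min u_k\ge2h$. Since $m_k$ is nondecreasing,

$$r_k:=\tau_k+\delta_k^2-\tau_{k+1}\in[0,\delta_k^2].$$

We claim that, for an absolute constant $c_0>0$,

$$\Phi(u_{k+1})\le e^{-c_0r_k}\Phi(u_k).\tag{3.7}$$

As $\Phi(u_0)=JA^{-10}$, we may assume inductively that $\Phi(u_k)\le JA^{-10}\le A^{-8}$.

Take $u=u_k$, $\zeta=\zeta_k$ and $\delta=\delta_k$, and suppose that $\Phi(u+D)>\Phi(u)$. Lemmas 3.4(a) and 2.2(c) give

$$\ln a\le2000\,b^9\Phi=2000\,(b^{10}\Phi)^{9/10}\Phi^{1/10}\le\frac{2000J}A=\frac{2000\ln J}h.$$

The first of these inequalities also gives $A^8\le2000\,b^9\le Ca^{45/4}\le a^{16}$. Hence $\ln a\ge\frac12\ln A\ge\frac14\ln J$, a contradiction for large $h$.

By Lemma 3.3(c), the function $\tilde u=\psi_{k+1}-\tau_k-\delta_k^2$ therefore satisfies $\Phi(\tilde u)\le\Phi(u_k)$. We have $u_{k+1}=\tilde u+r_k$. If $r_k>0$, then $\min(\tilde u+y)\in[2h-1,2h]$ for $0\le y\le r_k$. Lemma 2.2(d), applied to $\tilde u+y$, gives

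$$\frac d{dy}\ln\Phi(\tilde u+y)=-\frac{10}b\le-\frac1{10(2h)^{5/4}}.$$

This proves (3.7).

Whenever $r_k>0$, we have $\min u_{k+1}=2h$, and Lemma 3.3(a) gives $\Phi(u_{k+1})\ge(2h+1)^{-10}/(8\rho^2+2)$. Since $\Phi(u_0)\le1$, it follows that $\sum r_k\le C\ln(2+\rho)$. Now (3.6) follows from $\tau_n\le\rho^2$ and

$$\sum_{k<n}\delta_k^2=\tau_n+A+\sum_{k<n}r_k.$$

It remains to prove convergence. The sequence $\{\tau_k\}$ is nondecreasing and bounded. Fix $s$. If $\{\psi_k(s)\}$ is bounded, then $\{v_k(s)\}$ is Cauchy by Lemma 3.3(b). Otherwise $u_k(s)\to\infty$. Moreover,

$$u_k\ge2h,\qquad\|v_k(s)-x_0\|\le\varepsilon\sqrt{u_k(s)+\rho^2}.$$

Thus both integrands in (3.1) are uniformly bounded and converge pointwise in norm. The denominator has a positive limit, because $\psi_k\le4\rho^2$ on $[\ell,2\ell]$. Dominated convergence completes the proof. $\square$

For very large $\Lambda$ it pays to leave the extreme candidates out of the average. For the rest of this section, let $\rho$ be larger than an absolute constant, and let

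$$\rho\ln\rho\le\ln\Lambda\le\exp\rho^{2/3},\qquad\mathcal L:=\ln\Big(2+\frac{\ln\Lambda}{\rho\ln\rho}\Big).\tag{3.8}$$

Then $1<\mathcal L\le\rho^{2/3}$.

**Algorithm 3.6.** *Trimmed averaged shrinking projections*

**Initialization:** *Given $x_0,\varepsilon,\Lambda,\rho$, set*

$$p=\lceil1000\mathcal L\rceil,\qquad G=h\rho\sqrt{\mathcal L},\qquad A=6G,\qquad\kappa=5p/G,\qquad\tau_0=-A.$$

**Iterative steps:** *Define $v_k,\psi_k,u_k$ as in Algorithm 3.2, and let $\pi$ be the measure associated with $u_k$.*

Plain step, if $\min u_k\le G$: *Define $x_k$ by (3.1) and obtain $g_k$. Set $\tau_{k+1}=\tau_k+1$ if $\Phi(\psi_{k+1}-\tau_k-1)\le\Phi(u_k)$. Otherwise set $\tau_{k+1}=\tau_k$, and call the step lost.*

Trimmed step, if $\min u_k>G$: *Choose $s_\pm$ with $\pi[1,s_-]=\pi[s_+,2\Lambda]=\kappa$. Define $x_k$ by (3.1) with both integrals restricted to $[s_-,s_+]$, and obtain $g_k$. Set $\tau_{k+1}=\tau_k+(1-8\kappa)^2$.*

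**Stopping criterion:** *Stop as soon as $\|g_k\|<\varepsilon$.*

**Theorem 3.7.** *Let Assumption 3.1 and (3.8) hold, with $\rho$ larger than an absolute constant. Then Algorithm 3.6 completes at most $\rho^2+C\rho\sqrt{\mathcal L}$ steps with $\|g_k\|\ge\varepsilon$.*

*Proof.* Put $R=(30J\rho^4)^{1/p}$. From $J\le2e^{\mathcal L}\rho\ln\rho$ we get $R\le2\rho^{1/(100\mathcal L)}$. Also,

$$G\ge10^4p^2R,\qquad2\rho^{-2}\le\kappa\le1/34.\tag{3.9}$$

To check the first inequality when $\mathcal L\ge\ln\rho$, use $R\le3$ and $\mathcal L^2\le\rho\sqrt{\mathcal L}$. When $\mathcal L<\ln\rho$, use $p^2R\le\rho$. The bounds on $\kappa$ follow from the first inequality and from $\rho$ being large.

We prove by induction that $u_k>0$ and $\Phi(u_k)\le JA^{-p}$. Assume this for $u=u_k$. Lemma 3.3(a) gives $\Phi\ge(a+1)^{-p}/(10\rho^2)$, so $a\ge A/R-1\ge p$. In particular $u_{k+1}>0$. The same lemma now gives $\Phi\ge a^{-p}/(30\rho^2)$ and $Z\ge a^{-p-1}/(30\rho^2)$. By Lemma 2.2(c) and the definition of $\pi$,

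$$b\le Ra,\qquad\pi\{u>Ra\}\le\frac{J(Ra)^{-p-1}}Z\le\rho^{-2}\le\frac\kappa2.\tag{3.10}$$

A plain step does not increase $\Phi$, by its definition and Lemma 3.3(c).

Consider a trimmed step. Put $\delta=1-8\kappa\ge1/2$ and $\zeta=\zeta_k+8\kappa$. Then $u_{k+1}\ge u+D$, so by (2.1) it suffices to show that $\int E\,d\pi\ge0$. Let $M=[s_-,s_+]$. The choice of $x_k$ gives $\int_M\zeta_k\,d\pi=0$.

**Case I:** $\zeta\le u/(4p)$ on $M$. Lemma 2.3 gives

$$\int E\,d\pi\ge2\delta\cdot8\kappa(1-2\kappa)-4\kappa\ge0.$$

**Case II:** $\zeta(s_0)>u(s_0)/(4p)$ for some $s_0\in M$. Let $\bar s$ be the mean of $s$ under $\pi$ conditioned on $M$, and let $c$ be the slope in Lemma 3.3(d). As in (3.3),

$$|\zeta(s)-c(s-\bar s)|\le\sqrt{u(s)}+\sqrt{2b}+8\kappa\le\sqrt{u(s)}+2\sqrt{Ra}.$$

By (3.9), $\sqrt{Ra}\le a/(100p)$ and $\sqrt u\le u/(100p)$. Hence $c(s_0-\bar s)\ge a/(5p)\ge20\sqrt{Ra}$.

The inequality $c(s-\bar s)\ge20\sqrt{Ra}$ then holds throughout one of the two trimmed tails. On that tail, $\zeta\ge\sqrt u$ wherever $u\le Ra$. By (3.10), these points have $\pi$-measure at least $\kappa/2$. Lemma 2.3 gives

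$$\int E\,d\pi\ge\frac{\kappa G}{2(p+1)}-2\ge0.$$

This completes the induction.

We next show that lost steps are rare. At a plain step, $G\ge a\ge A/R-1$, so $R\ge5$ and $\mathcal L\le(\ln\rho)/50$. For large $\rho$ it follows that

$$J\le A^2,\qquad a\ge\rho^{0.99}\ge\max\{h_0,p^{100}\},\qquad R\le a^{1/20}.$$

Thus Lemma 3.4 applies at every lost step, with $\delta=1$ and $\zeta=\zeta_k$. For $t=2G=A/3$,

$$200p\,t^{p-1}\Phi\le200p\,3^{1-p}J/A\le p\,3^{1-p}e^{\mathcal L}\ln\rho<\ln a.$$

Lemma 3.4(a) shows that $t<b$, and (3.10) gives $a^{-1/20}b\le a\le t$. By Lemma 3.4(b), a lost step ends with $\min u_{k+1}\ge2G$. Since $\min u_k$ drops by at most one per step, lost steps are at least $G$ steps apart.

Every other step raises $\tau_k$ by at least $1-16\kappa$. After $n$ completed steps, therefore,

$$\rho^2+A\ge\tau_n-\tau_0\ge(1-16\kappa)n-1-n/G\ge(1-17\kappa)n-1.$$

Hence $n\le(\rho^2+A+1)(1+34\kappa)$. Since $\kappa\le C\sqrt{\mathcal L}/\rho$, the result follows. $\square$

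## 4. Application

We now return to problem (1.2). Choose $\lambda_0>0$ and $\mu\in(0,1)$. At the point $x_k$, compute

$$y_k=P_K(x_k-\lambda_kFx_k),\qquad d_k=x_k-y_k-\lambda_k(Fx_k-Fy_k),$$

$$H_k=\{x:\langle d_k,x-y_k\rangle\le0\},\qquad\lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu\|x_k-y_k\|}{\|Fx_k-Fy_k\|}\Big\},$$

where $\lambda_{k+1}=\lambda_k$ if $Fx_k=Fy_k$. The direction $d_k$ is the one used in [15], and the step size rule is the one used in [13]. Let $g_k$ be the longer of the vectors $x_k-Sx_k$ and $x_k-P_{H_k}x_k$.

**Theorem 4.1.** *Let $F$ be pseudomonotone and $L$-Lipschitz on $H$. Let $S$ be fixed-point closed and satisfy (1.1) with $1\le\ell\le\Lambda$, where $\Lambda\ge16$. Suppose that $x^*\in\Gamma$. Then Algorithm 3.2, with the above $g_k$, converges strongly to a point of $\Gamma$, and (3.6) holds with $\rho=\ell\|x_0-x^*\|/\varepsilon$.*

*Proof.* Lemma 2.1 gives $\langle x_k-\lambda_kFx_k-y_k,x^*-y_k\rangle\le0$, and pseudomonotonicity gives $\langle Fy_k,x^*-y_k\rangle\le0$. Hence $x^*\in H_k$, and

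$$\langle x_k-P_{H_k}x_k,\,x_k-x^*\rangle\ge\|x_k-P_{H_k}x_k\|^2.$$

Both possible values of $g_k$ therefore satisfy (C2). By Theorem 3.5, (3.6) holds, $g_k\to0$, and $x_k\to\bar x$ for some $\bar x$. Fixed-point closedness gives $S\bar x=\bar x$.

The sequence $\{\lambda_k\}$ is nonincreasing, with limit $\lambda\ge\min\{\lambda_0,\mu/L\}>0$. Put $\mu_k=\mu\lambda_k/\lambda_{k+1}$, so that $\mu_k\to\mu$. Since $\|d_k-(x_k-y_k)\|\le\mu_k\|x_k-y_k\|$, we have for large $k$

$$\|g_k\|\ge\operatorname{dist}(x_k,H_k)\ge\frac{1-\mu_k}{1+\mu_k}\|x_k-y_k\|.$$

Thus $y_k\to\bar x$ and $\bar x=P_K(\bar x-\lambda F\bar x)$. By Lemma 2.1, $\bar x\in VIP(K,F)$. $\square$

The method uses neither $L$ nor $\eta$, only the bound $\Lambda$. The proof needs no weak continuity of $F$ and no demiclosedness of $I-S$. We do not claim that the limit is the viscosity solution considered in [13].

## 5. Worst-case examples

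In this section $H$ is infinite-dimensional, $x_0=0$, $\varepsilon=1$ and $n=\lfloor\rho^2\rfloor$. Fix a deterministic method, which we may assume never repeats an evaluation point. We answer each of its points $x_i$ with a unit vector $g_i$. The next lemma turns these answers into a mapping on which the method fails at every $x_i$.

**Lemma 5.1.** *Let $x_1,\dots,x_N$ be distinct points and $g_1,\dots,g_N$ unit vectors. Suppose that $\ell\ge1$, $\|q\|\le\rho$ and*

$$\langle g_i,\ell x_i-q\rangle\ge1\qquad(1\le i\le N).\tag{5.1}$$

*Then there is a Lipschitz mapping $S\in\mathcal D(\rho,\ell)$, with $I-S$ demiclosed at zero, such that $x_i-Sx_i=g_i$ for all $i$.*

*Proof.* Put $x^*=q/\ell$ and $a_i=x_i-x^*$. By (5.1), $a_i\neq0$ and $\|2g_i/\ell-a_i\|\le\|a_i\|$. Hence there is a linear operator $B_i$ of rank at most one with $\|B_i\|\le1$ and $(I+B_i)a_i=2g_i/\ell$.

Choose disjoint closed balls about the points $x_i$ on which both $\|x-x^*\|^2$ and $\langle(I+B_i)(x-x^*),x-x^*\rangle$ are bounded below by a positive number. Let $\chi_i:H\to[0,1]$ be Lipschitz, supported in the $i$-th ball, and equal to one at $x_i$. Define

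$$x-Sx=\frac\ell2\Big(I+\sum_i\chi_i(x)B_i\Big)(x-x^*).$$

Then $S$ is Lipschitz and takes the required values. Also $\|\frac2\ell(x-Sx)-(x-x^*)\|\le\|x-x^*\|$, which is (1.1) at $x^*$.

On the balls, $\|x-Sx\|$ is bounded away from zero. Outside them, $x-Sx=\frac\ell2(x-x^*)$. So $w_k-Sw_k\to0$ forces $w_k\to x^*$. This gives $Fix(S)=\{x^*\}$ and demiclosedness. $\square$

Call a unit vector *fresh* if it is orthogonal to all evaluation points so far, including the current one, and to all earlier answers and fresh vectors.

**Example 5.2.** *Known constant, and bisection.* Answer the first $n$ points with fresh vectors $e_1,\dots,e_n$, and put $q=-\sum e_i$. Then (5.1) holds for every $\ell$. Thus $\lfloor\rho^2\rfloor$ is the exact optimal cost when $\ell$ is known.

Now let $n\ge2$ and $\Lambda>1$, and put $v=\sum e_i/\sqrt n$. At a further point $x$, let $\xi=-\langle v,x\rangle$. The answer $v$ satisfies (5.1) if $\ell\xi\le\sqrt n-1$. The answer $-v$ satisfies it if $\ell\xi\ge\sqrt n+1$. The values of $\ln\ell$ that allow neither answer lie in an open interval of length

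$$\gamma=\ln\frac{\sqrt n+1}{\sqrt n-1}\le\frac2{\sqrt n-1}.$$

If the values of $\ln\ell$ still available fill a closed interval of length $y\ge\gamma$, one of the two answers retains a closed interval of length at least $(y-\gamma)/2$. Thus $y+\gamma$ is at most halved at each step. Starting from $y=\ln\Lambda$, we obtain

$$N(\rho,\Lambda)\ge n+\Big\lfloor\log_2\Big(1+\tfrac12(\sqrt n-1)\ln\Lambda\Big)\Big\rfloor.\tag{5.2}$$

The remaining examples use a game. Fix an integer $m\ge1$ with $2m+2\le n$, and put $\theta=(4m+1)\rho$. In each of at most $m$ rounds, the method presents a point $x$. A number $\ell\ge1$ is *high* in that round if $\ell\|x\|\ge\theta$, and *low* if $\ell\|x\|<\theta/(30m)$. We choose one of two replies.

- Reply (a) keeps every number alive. The round is *free* for the high numbers.
- Reply (b) kills every number that is not low. The round is *free* for the survivors.

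**Lemma 5.3.** *Suppose that, against every method, we can end the game with a living number $\ell$ that has had at least $f$ free rounds. Then every method has cost at least $n-1+f$ on a mapping in $\mathcal D(\rho,\ell)$, for the number $\ell$ so obtained. This mapping has the properties stated in Lemma 5.1.*

*Proof.* Put $n_0=n-m-1\ge n/2$. Answer the first $n_0$ points with fresh vectors, and let $v$ be their sum divided by $\sqrt{n_0}$.

Next play the game, with $c=1/(4m\rho)$. For reply (b), answer $v$. For reply (a), answer

$$g=c\,x/\|x\|+\sqrt{1-c^2}\,e,$$

where $e$ is fresh, and $v$ replaces $x/\|x\|$ if $x=0$.

Let $\ell$ be the surviving number, and let $t\le m$ be the number of rounds that were not free for it. Finish by answering $m-t$ further points with fresh vectors. In total we have given at least $n_0+t+f+(m-t)=n-1+f$ answers.

Define $q$ as a combination of the fresh vectors. Those used before or after the game have coefficient $-1$. Those from the $t$ non-free rounds have coefficient $-\alpha$, where $\alpha=(1+c\rho)/\sqrt{1-c^2}$. All others have coefficient zero. Since $\alpha^2\le(4m+1)/(4m-1)\le1+1/m$,

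$$\|q\|^2=n-1+t(\alpha^2-1)\le n\le\rho^2.$$

Condition (5.1) holds with equality before and after the game. During the game, $\langle g,\ell x-q\rangle$ is at least:

- $-c\rho+\alpha\sqrt{1-c^2}=1$ in a non-free round;
- $c\theta-c\rho=1$ in a free round with reply (a);
- $\sqrt{n_0}-\theta/(30m)\ge\sqrt{n_0}-\rho/6\ge1$ in a round with reply (b).

The last inequality uses $n_0\ge2$ and $\rho^2<2n_0+1$. Now apply Lemma 5.1. $\square$

**Example 5.4.** *Small constants against large ones.* Let $m_1,m_2$ be positive integers, and suppose that $m=m_1m_2$ satisfies $2m+2\le n$. Consider the candidates $\ell_j=(30m)^j$ for $0\le j\le m_1$, and begin with $j=m_1$.

If $\ell_j$ is high, reply (a). Otherwise all smaller candidates are low; reply (b) and decrease $j$ by one. Stop when $j=0$, or when $m_2$ replies (a) have been given at the current $j$. This takes at most $m$ rounds. In the first case $\ell_0=1$ has had at least $m_1$ free rounds, and in the second $\ell_j$ has had at least $m_2$.

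By the proof of Lemma 5.3, every method therefore has one of the following:

- cost at least $n-1+m_1$ on a mapping in $\mathcal D(\rho,1)$;
- cost at least $n-1+m_2$ on a mapping in $\mathcal D(\rho,\ell)$, for some $\ell\le(30m_1m_2)^{m_1}$.

Suppose that $\Lambda\ge16$, $\rho\ge6$ and $\ln\Lambda\le\rho\ln\rho$. Take $m_1=m_2=\lfloor\ln\Lambda/(6\ln\ln\Lambda)\rfloor$. Then $m_1\le\rho/6$ and $30m_1^2\le(\ln\Lambda)^2$. If $m_1\ge1$, it follows that $2m+2\le n$ and $(30m_1^2)^{m_1}\le\Lambda$. Hence

$$N(\rho,\Lambda)\ge n-1+\Big\lfloor\frac{\ln\Lambda}{6\ln\ln\Lambda}\Big\rfloor.\tag{5.3}$$

If $m_1=0$, this follows from Example 5.2.

**Example 5.5.** *Many candidates.* Assume (3.8), with $\rho$ large. Take $m=\lfloor n/2\rfloor-1$, so that $m\ge\rho^2/4$ and $30m\le\rho^3$. The candidates are the powers $(30m)^j$ in $[1,\Lambda]$. Their number $M$ is at least $\ln\Lambda/(3\ln\rho)$. Put $\beta=36\sqrt{\mathcal L}/\rho\le1/2$. Then

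$$\frac{\beta M}4\ge\frac{3\ln\Lambda}{\rho\ln\rho}\ge e^{\mathcal L}.$$

Give a living candidate with $f$ free rounds the weight $(1+\beta)^f$. Let $W$ be the total weight, which is initially $M$. Stop if some candidate has weight above $\beta W/4$. Otherwise play as follows, noting that at most one candidate is neither high nor low.

- If the high candidates have total weight at least $\beta W/4$, reply (a). The new total is at least $(1+\beta^2/4)W$.
- If not, reply (b). The new total is at least $(1+\beta)(1-\beta/2)W\ge(1+\beta^2/4)W$.

If we stop early, some candidate has weight above $\beta M/4$, and so has $f\ge\mathcal L/\beta$. If all $m$ rounds are played, some candidate has weight at least $(1+\beta^2/4)^m$, and so has $f\ge m\beta/8$. In both cases $f\ge\rho\sqrt{\mathcal L}/36$. By Lemma 5.3,

$$N(\rho,\Lambda)\ge n-1+\rho\sqrt{\mathcal L}/36.\tag{5.4}$$

**Theorem 5.6.** *There is an absolute constant $\rho_0$ such that (1.3) holds, with absolute implied constants, whenever $H$ is infinite-dimensional, $\rho\ge\rho_0$ and $16\le\Lambda\le\exp(\exp\rho^{2/3})$. It remains true if the mappings are required to be Lipschitz with $I-S$ demiclosed at zero.*

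*Proof.* For $\ln\Lambda\le\rho\ln\rho$, the upper bound is Theorem 3.5. The lower bound follows by averaging (5.2) and (5.3), since the term $\ln\rho$ absorbs the additive constants. For $\ln\Lambda\ge\rho\ln\rho$, combine Theorem 3.7 with (5.4). All the mappings used for the lower bounds come from Lemma 5.1. $\square$

**Corollary 5.7.** *Let $H$ be infinite-dimensional and $k\ge1$. No deterministic method, even one that knows $\rho$, has cost at most $\rho^2+k(\ln(2+\rho\ell))^k$ on $\mathcal D(\rho,\ell)$ for all $\rho\ge1$ and $\ell\ge1$.*

*Proof.* Let $\rho^2=n$ be a large integer. Apply Example 5.4 with $m_1=\lceil(\ln n)^{k+1}\rceil$ and $m_2=\lfloor n/(4m_1)\rfloor$. The first alternative contradicts the proposed bound at $\ell=1$. In the second, $\ln\ell\le(\ln n)^{k+3}$, while $m_2-1$ exceeds every fixed power of $\ln n$ as $n\to\infty$. This is again a contradiction. $\square$

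## 6. Conclusion

For large $\rho$ and $16\le\Lambda\le\exp(\exp\rho^{2/3})$, we have found the order of the number of extra evaluations that an unknown demimetric constant imposes on deterministic methods. Its behaviour changes at $\ln\Lambda\approx\rho\ln\rho$. By (5.2), even an arbitrarily small fixed uncertainty $\Lambda>1$ costs order $\ln\rho$ evaluations as $\rho\to\infty$.

These results concern evaluation counts only. The algorithms store all past cuts, each step involves a parametric quadratic program and one-dimensional integrals, and our constants are far too large for practical use. We have not determined the excess for $\Lambda>\exp(\exp\rho^{2/3})$, or for randomized methods.
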